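# Two-Scale Control of Multipoint Systems with a Battery-Independent Optimality Gap under I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations can lower their energy bills by storing energy and trading it in ahead-of-time and real-time markets. For coordinated multi-point (CoMP) systems, the guarantee of two-scale Lyapunov control leaves an optimality gap that is fixed by the battery and cannot vanish if the battery leaks. This paper develops a feasible controller, driven by recorded data, whose gap is a design choice. We assume independent i.i.d. slow and fast inputs, bounded nonnegative real-time prices, slow inputs with finite second moments, and a feasible problem with a finite optimum. The controller comes within a normalized additive error $\epsilon$ of the best causal policy, using $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ calls per slot to an exact convex solver. This count does not depend on the capacity, the leakage, the ratio of the timescales, or the network size. If the work per slot may grow, the gap is zero and the excess average cost over $N$ intervals is $O(N^{-1/2})$, which is the best possible order in $N$.

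## I. Introduction

Electricity is a major operating expense of dense cellular networks. In a smart-grid powered CoMP cluster, base stations (BSs) can move this expense across space by joint beamforming, and across time by using batteries. Harvests and wholesale prices change slowly, whereas channels and real-time prices change in every slot. The controller must therefore manage many coupled batteries on two timescales, usually without knowing the input distributions.

Wang, Chen, Chen, Huang and Giannakis [1] formulated this problem and proposed a two-scale online control (TS-OC) algorithm. It builds on Lyapunov optimization [2] and its extension to leaky storage [3]. Their main theorem bounds the gap by $(M_1+M_2+M_3)/V$, provided that the battery can absorb a whole interval of charging and discharging. The weight $V$ is limited by the capacity, and under leakage the bound stays away from zero at every capacity. Sharper capacity tradeoffs such as [4] still need the battery to grow as the gap shrinks. The recent regret bounds in [5] concern one battery and a restricted class of comparison policies.

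For a fixed battery one can turn to multistage stochastic programming. An approximation scheme is known for scalar states [6]. The bounds for cutting-plane methods are exponential in the state dimension [7], and those for nested stochastic approximation are exponential in the horizon [8].

Closest to our method are Zhang and Jaillet [9] and Cetin, Chen and Goldberg [10]. They run a gradient method over policies and evaluate it recursively, only at the histories that are needed. We borrow this idea, and we borrow the subsampling of long sums from [10]. Both works use a conditional simulator. The general convex bound in [9] is $e^{O(1/\epsilon^2)}$ operations per stage for domains of constant size, with acceleration for smooth costs, while [10] treats packing constraints. Here the costs are nonsmooth, the battery has arbitrary size and two hard limits, and only past observations are available.

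We propose a two-scale replay control (TS-RC) algorithm for the model of [1]. Under the i.i.d. and regularity assumptions (as1)–(as3) below, the contributions are as follows.

- For every depth $L$, TS-RC is feasible and has gap at most $24I\bar\alpha D/L$ to the causal optimum. Here $I$ is the number of BSs, $\bar\alpha$ bounds the real-time price, and $D$ is a per-slot energy scale of one BS. The capacity condition of [1] is not needed.
- It solves at most $(5L)^{3L}$ convex programs per slot. A frame-based penalty removes the capacity from both this count and the gap.
- It learns from only $L^2$ recorded stretches of data, whatever the network size.
- With growing depth it is exactly optimal in the long run, and one depth schedule attains the optimal order $N^{-1/2}$.

Section II gives the model and Section III the controller. Section IV contains the analysis, and Section V concludes.

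*Notation.* $[a]^+:=\max\{a,0\}$, and $(\cdot)^H$ is the conjugate transpose. A quantity written without its BS index is a vector in $\mathbb R^I$. Scalar bounds and clipping apply entrywise.

## II. System Models

We use the model of [1]. There are $I$ BSs with $M$ antennas each, and $K$ single-antenna users. Interval $n=0,1,\dots$ consists of slots $nT,\dots,(n+1)T-1$, and $n_t:=\lfloor t/T\rfloor$.

### A. Ahead-of-Time Energy Planning

Interval $n$ starts by revealing the slow state $\xi_n^{\rm lt}=(\alpha_n^{\rm lt},\beta_n^{\rm lt},A_n)$. It contains buying and selling prices $\alpha_n^{\rm lt}\ge\beta_n^{\rm lt}$ and harvests $A_{i,n}\ge0$. BS $i$ then orders $E_i[n]\ge0$, delivered evenly over the interval, at cost
$$G^{\rm lt}(E_i[n])=\alpha_n^{\rm lt}[E_i[n]-A_{i,n}]^+-\beta_n^{\rm lt}[A_{i,n}-E_i[n]]^+ .$$

### B. CoMP Downlink Transmissions

Slot $t$ reveals the fast state $\xi_t^{\rm rt}$, which contains prices $\alpha_t^{\rm rt},\beta_t^{\rm rt}$ and channels $\mathbf h_{k,t}\in\mathbb C^{MI}$. For all $k$ and $i$, the beamformers must satisfy
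$$\frac{|\mathbf h_{k,t}^H\mathbf w_k|^2}{\sum_{l\ne k}|\mathbf h_{k,t}^H\mathbf w_l|^2+\sigma_k^2}\ge\gamma_k,\qquad P_{g,i}:=P_c+\sum_k\mathbf w_k^H\mathbf B_i\mathbf w_k\le P_g^{\max},\tag{1}$$
where $\mathbf B_i$ selects the antennas of BS $i$.

### C. Energy Storage and Real-Time Balancing

Let $\eta\in(0,1]$, $0\le C^{\min}<C^{\max}$ and $P_b^{\min}<0<P_b^{\max}$. The batteries obey
$$C_i(t+1)=\eta C_i(t)+P_{b,i}(t),\quad C^{\min}\le C_i(t)\le C^{\max},\quad P_b^{\min}\le P_{b,i}(t)\le P_b^{\max}.\tag{2}$$
The imbalance $P_i(t)=P_{g,i}(t)+P_{b,i}(t)-E_i[n_t]/T$ is traded at cost $G^{\rm rt}(P_i(t))=\max\{\alpha_t^{\rm rt}P_i(t),\beta_t^{\rm rt}P_i(t)\}$. The slot cost of BS $i$ is $\Phi_i(t):=G^{\rm lt}(E_i[n_t])/T+G^{\rm rt}(P_i(t))$.

## III. Dynamic Resource Management Scheme

A policy is *admissible* if it satisfies (1)–(2), has integrable orders, and is causal. Causal means that each decision uses only the states already revealed and independent randomization. An admissible policy may know the distributions. Define
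$$\bar\Phi_N:=\frac1{NT}\sum_{t=0}^{NT-1}\sum_i\mathbb E\,\Phi_i(t),\qquad \Phi^{opt}:=\inf_{\text{admissible}}\ \liminf_{N\to\infty}\bar\Phi_N .$$

We make three assumptions.

- **(as1)** The slow states are i.i.d., the fast states are i.i.d., and the two sequences are independent.
- **(as2)** $0\le\beta_t^{\rm rt}\le\alpha_t^{\rm rt}\le\bar\alpha$ with $\bar\alpha>0$. The slow state has finite second moments, (1) is feasible in every fast state, and $\Phi^{opt}>-\infty$.
- **(as3)** $P_b^{\max}\ge(1-\eta)C^{\min}$.

Assumption (as3) is the first of the two battery conditions in [1]. The second, a lower bound on the capacity, is dropped.

Put $\bar C:=C^{\max}-C^{\min}$, $\bar P:=P_b^{\max}-P_b^{\min}$, and
$$\kappa:=\min\Big\{\frac{\bar C}{\bar P},\frac1{1-\eta}\Big\},\qquad q:=\Big\lceil\frac{2\kappa+1}{T}\Big\rceil,\qquad \bar e_{i,n}:=\max\Big\{\frac{A_{i,n}}T,\ P_g^{\max}+P_b^{\max}\Big\},$$
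with $1/0=\infty$. Thus $\kappa$ measures the memory of a battery in slots. The only statistical information given to the controller is $\bar\alpha$ and a number $D>0$ with
$$D^2\ge2\bar P^2+\frac1I\sum_i\mathbb E\,\bar e_{i,n}^2 .\tag{3}$$

**Remark 1.** Proposition 2 of [1] describes its benchmark as including policies that know the future. That reading cannot hold. Take $I=K=M=T=\eta=1$, no harvest, charging limits $\pm1$, $\alpha^{\rm lt}=1$, $\alpha^{\rm rt}=2$, and zero selling prices. Let the channel force a consumption of 2 or 22 with equal probability. A clairvoyant pays at most 12 per slot on average. A causal order $E$ costs at least $E+[21-E]^+\ge21$ in expectation, at every capacity. Yet the bound of [1] vanishes here as $\bar C\to\infty$. We therefore use the causal optimum.

### A. Frame-Based Reformulation

Write $X_t:=C(t+1)-C^{\min}$, $v_t:=P_b(t)-(1-\eta)C^{\min}$ and $e_t:=E[n_t]/T$. Then (2) becomes
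$$X_t=\eta X_{t-1}+v_t\in[0,\bar C],\qquad v_t\in[v^{\min},v^{\max}].$$
The latter range has length $\bar P$ and contains 0 by (as3). With optimal beamformers, the slot cost is $g_t(e_t)+f_t(v_t-e_t)$, where $g_t(e):=\frac1T\sum_iG^{\rm lt}(Te_i)$ and
$$f_t(y):=\min_{\{\mathbf w_k\}\text{ satisfying (1)}}\ \sum_iG^{\rm rt}\big(P_{g,i}+(1-\eta)C^{\min}+y_i\big).\tag{4}$$
After a phase rotation of each beamformer, (1) describes a compact convex set [1], [11]. Also, $G^{\rm rt}$ is convex and nondecreasing. Hence $f_t$ is convex, and it is $\bar\alpha$-Lipschitz in the $\ell_1$ norm.

Fix an integer depth $L\ge1$ and set
$$B:=\kappa\bar P,\qquad d:=\lceil\kappa/L\rceil,\qquad m:=\lceil\kappa/d\rceil,\qquad \ell:=md .$$
A *frame* consists of $\ell$ consecutive slots, split into $m$ segments of $d$ slots. These choices give
$$m\le L,\qquad d-1\le\kappa/L,\qquad \kappa\le\ell<2\kappa+1\le qT.\tag{5}$$
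For one battery, define the frame penalty
$$h(y^-,y^+,y^1,\dots,y^m):=\frac1\ell\min\sum_{r=1}^m\big|Z_r-\eta^dZ_{r-1}-d\,y^r\big|,\tag{6}$$
where $Z_0=\ell y^-$, $Z_m=\ell y^+$, and the minimum is over $Z_1,\dots,Z_{m-1}\in[0,B]$. It is the least correction per slot that makes the segment charges $d\,y^r$ consistent with the end levels and with the limits at segment boundaries. The function $h$ is convex. It is 1-Lipschitz in each of $y^\pm$ and $(1/m)$-Lipschitz in each $y^r$.

For $y=(y^0,y^-,y^+,y^1,\dots,y^m)\in(\mathbb R^I)^{m+3}$, use the Euclidean product in which $y^1,\dots,y^m$ have weight $1/m$ and the other blocks have weight 1. Denote it by $y\cdot y'$ and its norm by $|y|$. By the Cauchy–Schwarz inequality,
$$F_t(y):=f_t(y^0)+\bar\alpha\sum_ih(y_i^-,y_i^+,y_i^1,\dots,y_i^m)$$
is $2\bar\alpha\sqrt I$-Lipschitz. It is also convex.

Let $\omega$ be a two-sided sequence of states with the law in (as1), and let $\theta$ be the left shift by one interval. A *process* is a family of measurable functions $y_t(\omega)$, $t\in\mathbb Z$, such that $y_t$ uses only states revealed up to slot $t$ and $y_{t+T}(\omega)=y_t(\theta\omega)$. It is *slow* if it is constant within each interval and uses only states revealed up to $\xi^{\rm lt}_{n_t}$. Square-integrable processes form a Hilbert space with
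$$\langle y,y'\rangle:=\frac1{IT}\sum_{t=0}^{T-1}\mathbb E\,[y_t\cdot y'_t].$$

A *plan* is a triple of processes $z=(v,e,c)$, with $e$ slow, such that
$$v^{\min}\le v_t\le v^{\max},\qquad0\le e_t\le\bar e_{n_t},\qquad0\le c_t\le B/\ell.\tag{7}$$
Here $\ell c_t$ is a proposed battery level. Plans form a convex set containing 0. Its diameter is at most $D$, by (3) and $B/\ell\le\bar P$.

For $j\in\{0,\dots,d-1\}$, let
$$(\mathcal A_jz)_t:=\Big(v_t-e_t,\ c_{t-\ell},\ c_t,\ \big(\eta^jv_{t-\ell+rd-j}\big)_{r=1}^m\Big),\qquad \mathcal A:=\frac1d\sum_{j=0}^{d-1}\mathcal A_j .$$
The controller will approximately minimize
$$J(z):=\frac1{IT}\sum_{t=0}^{T-1}\mathbb E\big[g_t(e_t)+F_t((\mathcal Az)_t)\big].$$

**Remark 2.** Using the battery level itself as a variable would put the capacity into the diameter. Here it appears only after division by $\ell\ge\kappa$. The levels inside a frame are optimized out along each sample path, in the spirit of scenario decomposition [12]. They may depend on the future, because they serve only as a certificate in the analysis.

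### B. Replay of Recorded States

The adjoint of $\mathcal A$ involves conditional expectations of future quantities. We estimate these from the record.

A *replay* $\pi$ consists of a recorded stretch of $q+1$ intervals and four independent uniform indices:
$$j,j'\in\{0,\dots,d-1\},\qquad r\in\{1,\dots,m\},\qquad\tau\in\{0,\dots,T-1\}.$$
Given $(t,\omega)$, align the first interval of the stretch with interval $n_t$. Let $\omega^{\pi,t}$ agree with $\omega$ through slot $t$ and follow the stretch afterwards. Let $\tilde\omega^{\pi,t}$ agree with $\omega$ only through $\xi_{n_t}^{\rm lt}$ and follow the stretch afterwards. For $0\le p\le\ell$, put
$$(U_py)_t(\omega):=y_{t+p}(\omega^{\pi,t}),\qquad(\tilde Uy)_t(\omega):=y_{n_tT+\tau}(\tilde\omega^{\pi,t}).$$
The stretch is long enough by (5). Both outputs are processes, and $\tilde Uy$ is slow. For a process $\lambda$ with values in $(\mathbb R^I)^{m+3}$, define
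$$\mathcal R_\pi\lambda:=\Big(\lambda^0+\eta^{j'}U_{\ell-rd+j'}\lambda^r,\ \ -\tilde U\lambda^0,\ \ \lambda^++U_\ell\lambda^-\Big).$$

Form $L^2$ replays from disjoint stretches in the first $L^2(q+1)$ intervals, and split them into $L$ batches of size $L$. Let $\hat{\mathcal A}_s$ and $\hat{\mathcal R}_s$ be the averages of $\mathcal A_j$ and $\mathcal R_\pi$ over batch $s$. Start from $z^{(-1)}=z^{(0)}=0$ and $\lambda^{(0)}=0$. For $s=1,\dots,L$, define at every $(t,\omega)$
$$\begin{aligned}
\hat y&:=\big(\hat{\mathcal A}_s(2z^{(s-1)}-z^{(s-2)})\big)_t,\\
y_t^{(s)}&:=\arg\min_y\Big\{F_t(y)-\lambda_t^{(s-1)}\cdot y+\frac\nu2|y-\hat y|^2\Big\},\\
\lambda_t^{(s)}&:=\lambda_t^{(s-1)}+\nu\big(\hat y-y_t^{(s)}\big),
\end{aligned}\tag{8}$$
$$z_t^{(s)}:=\arg\min_{z=(v,e,c)\text{ in (7)}}\Big\{g_t(e)+(\hat{\mathcal R}_s\lambda^{(s)})_t\cdot z+\frac1{2\mu}|z-z_t^{(s-1)}|^2\Big\},\tag{9}$$
with $\mu:=D/(6\bar\alpha)$ and $\nu:=\bar\alpha/(2D)$. The *learned plan* is $\hat z=(\hat v,\hat e,\hat c):=\frac1L\sum_{s=1}^Lz^{(s)}$.

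This is a stochastic version of the Chambolle–Pock iteration [13], [14], run on processes. The minimizers are unique and measurable [15, Ch. 14]. Program (8) splits into one beamforming program of the same order of size as (4), and $I$ quadratic programs with $O(L)$ variables each. Step (9) separates into scalar problems with closed-form solutions, and it keeps $e$ slow. The iterates are never tabulated. Each required value is computed recursively.

### C. Two-Scale Replay Control Algorithm

Choose $n_0$ and nondecreasing integer depths $L_n\ge1$ such that $3qL_n^2\le n$ for $n\ge n_0$.

- **Initialization:** In intervals $n<n_0$, order $E[n]=A_n$, set $P_b(t)=(1-\eta)C^{\min}$, and use any beamformers satisfying (1). Record all states, in this phase and afterwards.
- **Ahead-of-time energy planning:** In interval $n\ge n_0$, use the learned plan of depth $L_n$. Evaluate $\hat e$ on the observed history and order $E[n]=T\hat e_{nT}$.
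- **Battery update:** In slot $t$, evaluate $\hat v_t$. Let $X_t$ be $\eta X_{t-1}+\hat v_t$ clipped to $[0,\bar C]$. With $u_t:=X_t-\eta X_{t-1}$, apply $P_b(t)=u_t+(1-\eta)C^{\min}$.
- **Energy balancing and beamforming:** Use beamformers attaining $f_t(u_t-\hat e_t)$, and trade the remaining imbalance.

## IV. Performance Analysis

### A. Feasibility Guarantee

We first check that the learned plan can be evaluated from the record. Work is counted in exactly solved instances of (4) or (8), which we call *programs*.

**Lemma 1.** *Given the replays, the values of $\hat z$ in interval $n$ depend on $\omega$ only through intervals $n-Lq,\dots,n$. At depth $L$, TS-RC solves at most $(5L)^{3L}$ programs per slot.*

*Proof.* Step (8) looks back at most $\ell\le qT$ slots. Step (9) calls $\lambda^{(s)}$ only in the current or later intervals of spliced sequences. Induction on $s$ gives the first claim.

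Let $R_s$ bound the number of programs needed to evaluate one iterate of a round up to $s$ at one pair $(t,\omega)$, with $R_0=1$. Step (8) needs one program, one value of $\lambda^{(s-1)}$, and values of two earlier plans at no more than $mL+2\le L^2+2$ slots. Step (9) needs one value of $z^{(s-1)}$ and at most $3L+1$ values of $\lambda^{(s)}$. Hence
$$R_s\le\big[1+(3L+1)(2L^2+6)\big]R_{s-1}\le33L^3R_{s-1}.$$
Evaluating $z^{(L)}$ also yields the earlier plans at the same pair, and therefore $\hat z$. A slot needs at most two such evaluations and one instance of (4). Finally, $2(33L^3)^L+1\le(5L)^{3L}$. ∎

A spliced sequence is stored as $O(L)$ pointers into the record. The arithmetic outside the programs therefore takes $I\,(2L)^{O(L)}$ operations per slot.

**Proposition 1.** *Under (as2)–(as3), TS-RC is causal and satisfies (1)–(2) on every sample path.*

*Proof.* We have $n-L_nq\ge L_n^2(q+1)$. By Lemma 1, the required history has been observed and is disjoint from the replayed stretches. Since $\hat e$ is slow and $\hat v$ is a process, the decisions are causal.

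Consider one battery. Clipping at the top gives $0\le u_t\le\hat v_t$, and clipping at the bottom gives $\hat v_t\le u_t\le0$. Otherwise $u_t=\hat v_t$. Thus $u_t\in[v^{\min},v^{\max}]$ and $X_t\in[0,\bar C]$. Constraint (1) holds by (4). ∎

### B. Asymptotic Optimality

Assume (as1)–(as3) from now on. We show in turn that $J$ is a relaxation, that the learned plan nearly minimizes it, and that its frame penalty pays for clipping.

**Proposition 2.** *The infimum of $J$ over plans is at most $\Phi^{opt}/I$.*

*Proof.* See Appendix A. ∎

**Proposition 3.** *With the expectation taken over the replays, $\mathbb EJ(\hat z)\le\inf_zJ(z)+22\bar\alpha D/L$.*

*Proof.* See Appendix B. ∎

**Proposition 4.** *Run a plan $z$ as in Section III-C on whole intervals covering slots $t_0\le t<t_1$, from any feasible battery levels. For every $\omega$,*
$$\sum_{t=t_0}^{t_1-1}\sum_i\Phi_i(t)\le\sum_{t=t_0}^{t_1-1}\Big[g_t(e_t)+F_t((\mathcal Az)_t)+\frac{2I\bar\alpha\bar P}L\Big]+3I\bar\alpha\bar C .$$

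*Proof.* See Appendix C. ∎

### C. Main Theorem

**Theorem 1.** *Under (as1)–(as3), TS-RC is feasible for every $\bar C>0$, $\eta\in(0,1]$, and all $T,I,K,M$. Moreover:*

*i) With constant depth $L$ and $n_0=3qL^2$, initialization lasts at most $6L^2(T+\kappa)$ slots, each slot needs at most $(5L)^{3L}$ programs, and*
$$\Phi^{opt}\le\liminf_{N\to\infty}\bar\Phi_N\le\limsup_{N\to\infty}\bar\Phi_N\le\Phi^{opt}+\frac{24I\bar\alpha D}{L}.$$

*ii) If $L_n\to\infty$, however slowly, then $\lim_{N\to\infty}\bar\Phi_N=\Phi^{opt}$. If $n_0=3q$ and $L_n$ is the largest power of two with $3qL_n^2\le n$, then*
$$\bar\Phi_N\le\Phi^{opt}+167\,I\bar\alpha D\sqrt{q/N}+O(N^{-1}\log N),$$
*where the constant in the last term depends on the instance, as given by (10).*

*iii) For all $I,T,N$, there are two instances with $\bar\alpha=4$, $D=\sqrt{17}$ and $q=2$ that differ only in the law of $\alpha^{\rm lt}_n$. Any admissible policy used on both has $\bar\Phi_N\ge\Phi^{opt}+I/(50\sqrt N)$ on at least one.*

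*Proof.* Feasibility and the program count follow from Proposition 1 and Lemma 1. The initialization length follows from $qT\le2(T+\kappa)$. An initialization slot costs at most $\Phi^{\rm init}:=I\bar\alpha(P_g^{\max}+P_b^{\max})$.

Consider a run of intervals with the same depth $L$. Let $\omega$ consist of the actual states from interval $L^2(q+1)$ onward, preceded by independent fictitious states. Then $\omega$ is independent of the replays. By Lemma 1, the controller evaluates exactly $\hat z(\omega)$ during the run.

Apply Proposition 4 and take expectations, first given the replays. Apart from one term $3I\bar\alpha\bar C$, the run costs at most $I\,\mathbb EJ(\hat z)+2I\bar\alpha\bar P/L$ per slot. By Propositions 2 and 3 and $\bar P\le D$, this is at most $\Phi^{opt}+24I\bar\alpha D/L$.

Let $\rho_N\le\sqrt N$ be the number of depths used before interval $N$. Summing over the runs gives, for $N>n_0$,
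$$\bar\Phi_N-\Phi^{opt}\le\frac{24I\bar\alpha D}N\sum_{n=n_0}^{N-1}\frac1{L_n}+\frac{n_0(\Phi^{\rm init}-\Phi^{opt})}N+\frac{3I\bar\alpha\bar C\rho_N}{NT}.\tag{10}$$
Since TS-RC is admissible, $\liminf\bar\Phi_N\ge\Phi^{opt}$. This proves i) and the limit in ii).

For the stated schedule, $\rho_N\le1+\log_2N$ and $1/L_n\le2\sqrt{3q/n}$. The sum in (10) is then at most $4\sqrt{3qN}$, and $96\sqrt3<167$. Part iii) is proved in Appendix D. ∎

Three comments place the theorem in context.

1) The constants of [1] satisfy $M_1\ge I\bar P^2/(8\eta)$, $M_2\ge0$, $M_3\ge I(1-\eta)\bar C^2/4$ and $V\le\bar C/(\eta(\bar\alpha-\underline\beta))$, where $\underline\beta$ is the lowest real-time selling price. Therefore
$$\frac{M_1+M_2+M_3}V\ge I(\bar\alpha-\underline\beta)\Big[\frac{\bar P^2}{8\bar C}+\frac{\eta(1-\eta)\bar C}4\Big]\ge I(\bar\alpha-\underline\beta)\bar P\sqrt{\frac{\eta(1-\eta)}8}.$$
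Theorem 1 removes this floor on the same hardware. With growing depth, the long-run cost is no higher than that of TS-OC or any other admissible policy.

2) For $\epsilon\le1/2$, the depth $L=\lceil24/\epsilon\rceil$ gives gap $\epsilon I\bar\alpha D$ with $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ programs per slot. The constant in the exponent is absolute. The network size enters the work only through the size of each program and the vector arithmetic. The initialization needs $O((T+\kappa)/\epsilon^2)$ slots, independently of $I$, $K$ and $M$.

3) The improvement is paid for in computation. The bound $(5L)^{3L}$ is far too large for practical use at small $\epsilon$, and TS-OC is much cheaper. For the schedule attaining $N^{-1/2}$, the work bound is superpolynomial in $N$. Part iii) concerns the statistical rate only. We do not claim that the program count or the factor $\sqrt q$ is optimal.

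## V. Conclusions

Under (as1)–(as3), neither a small battery nor leakage forces a gap between a data-driven two-scale controller and the best causal policy. Any prescribed normalized additive accuracy is reached with a number of convex programs per slot that depends on that accuracy alone. The results are analytical. Implementations with practical running times, and guarantees for correlated inputs of unknown law, are left for future work.

## Appendix

### A. Proof of Proposition 2

*Capping the orders.* Once $e_{i,t}\ge\bar e_{i,n_t}$, BS $i$ buys ahead of time and sells in real time. Its slot cost is then linear in $e_{i,t}$, with slope $\alpha^{\rm lt}_{n_t}-\beta_t^{\rm rt}$. If $\alpha_n^{\rm lt}<\mathbb E\beta_t^{\rm rt}$ had positive probability, large orders on that event would give $\Phi^{opt}=-\infty$. Hence $\alpha_n^{\rm lt}\ge\mathbb E\beta_t^{\rm rt}$ almost surely. An order is independent of the fast states of its interval, so capping $e_{i,t}$ at $\bar e_{i,n_t}$ does not raise the expected cost.

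Take any admissible policy, cap its orders, and average $(v_t,e_t,X_t)$ over its private randomization. This preserves causality and the linear constraints. By Jensen's inequality, $\mathbb E[g_t(e_t)+f_t(v_t-e_t)]$ is at most the original expected slot cost.

*Truncating.* Set $\tilde z_t:=(v_t,e_t,\min\{X_t,B\}/\ell)$ for $0\le t<NT$, and $\tilde z_t:=0$ otherwise. For $\ell\le t<NT$, use the truncated battery levels as the $Z_r$ in (6).

If $B=\bar C$, the penalty at such a slot is zero. Otherwise $\eta<1$ and $B=\bar P/(1-\eta)$, so $X_t\le B+\eta^{t+1}\bar C$. The penalty is then at most $2\bar C\eta^{t-\ell+1}$ per battery. The penalties at the first $\ell$ slots are bounded. Their total over $0\le t<NT$ is therefore bounded independently of $N$.

*Making the policy stationary.* Define
$$z_t^N(\omega):=\frac1N\sum_{n\in\mathbb Z}\tilde z_{t+nT}(\theta^{-n}\omega).$$
Exactly $N$ indices satisfy $0\le t+nT<NT$, and each of these terms satisfies (7) at $(t,\omega)$. The sum is causal and shift-covariant, and its second component is slow. Thus $z^N$ is a plan.

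The vector $(\mathcal Az^N)_t$ is the corresponding sum of shifts of $\mathcal A\tilde z$. Besides those $N$ terms, it has at most $q$ nonzero terms, all uniformly bounded. Apply convexity to the $N$ terms and the Lipschitz property of $F_t$ to the rest. This gives $IJ(z^N)\le\bar\Phi_N+O(1/N)$, where $\bar\Phi_N$ refers to the original policy. Take the lower limit in $N$, and then the infimum over policies. ∎

### B. Proof of Proposition 3

*The sampled operators.* Delays preserve the norm of a process. Hence
$$\|\mathcal A_jz\|^2\le\|v-e\|^2+2\|c\|^2+\|v\|^2\le3\|z\|^2,$$
and $\|\mathcal A\|\le\sqrt3$.

By (as1), splicing an independent stretch onto $\omega$ preserves the law of the states involved. It also leaves the value at slot $t$ of a process unchanged under $\omega^{\pi,t}$, and that of a slow process unchanged under $\tilde\omega^{\pi,t}$. For fixed processes $x,y$ and slow $e$, it follows that
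$$\mathbb E_\pi\langle x,U_py\rangle=\langle(x_{t-p})_t,y\rangle,\qquad\mathbb E_\pi\langle e,\tilde Uy\rangle=\langle e,y\rangle,$$
$$\mathbb E_\pi\|U_py\|^2=\mathbb E_\pi\|\tilde Uy\|^2=\|y\|^2.$$
Averaging also over $j'$ and $r$ gives $\mathbb E_\pi\mathcal R_\pi\lambda=\mathcal A^*\lambda$, where the adjoint is taken on triples with slow second component. Moreover,
$$\mathbb E_\pi\|\mathcal R_\pi\lambda\|^2\le3\|\lambda^0\|^2+2\|\lambda^-\|^2+2\|\lambda^+\|^2+\frac2m\sum_{r=1}^m\|\lambda^r\|^2\le3\|\lambda\|^2.$$
These identities hold although the same replay is used at every history. This is why $L^2$ replays suffice.

Optimality in (8) gives $\lambda_t^{(s)}\in\partial F_t(y_t^{(s)})$, so $\|\lambda^{(s)}\|\le\Lambda:=2\bar\alpha$. Put $\bar z_s:=2z^{(s-1)}-z^{(s-2)}$, which has norm at most $2D$. Define
$$a_s:=(\hat{\mathcal A}_s-\mathcal A)\bar z_s,\qquad b_s:=(\hat{\mathcal R}_s-\mathcal A^*)\lambda^{(s)} .$$
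Given the earlier batches, $a_s$ is an average of $L$ independent centered terms. The same holds for $b_s$ if we also condition on the indices $j$ of batch $s$, which then determine $\lambda^{(s)}$. Thus
$$\mathbb E\|a_s\|^2\le12D^2/L,\qquad\mathbb E\|b_s\|^2\le3\Lambda^2/L.\tag{11}$$

*The primal-dual estimate.* We follow the pattern of [13], [14]. Let $F_t^*$ be the convex conjugate of $F_t$, and set
$$\mathcal L(z,\lambda):=\langle\mathcal Az,\lambda\rangle+\frac1{IT}\sum_{t=0}^{T-1}\mathbb E_\omega\big[g_t(e_t)-F_t^*(\lambda_t)\big].$$
Fix a plan $z$ that does not depend on the replays. Let $\lambda_t$ be the least-norm subgradient of $F_t$ at $(\mathcal A\hat z)_t$. This is a process with $\|\lambda\|\le\Lambda$ and $\mathcal L(\hat z,\lambda)=J(\hat z)$. The Fenchel–Young inequality gives $\mathcal L(z,\lambda^{(s)})\le J(z)$. By convexity,
$$L\,[J(\hat z)-J(z)]\le\sum_{s=1}^L\big[\mathcal L(z^{(s)},\lambda)-\mathcal L(z,\lambda^{(s)})\big].\tag{12}$$

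Write $\delta_s:=z^{(s)}-z^{(s-1)}$ and $\zeta_s:=\lambda^{(s)}-\lambda^{(s-1)}$, with $\delta_0=0$. Add the subgradient inequality for $y_t^{(s)}\in\partial F_t^*(\lambda_t^{(s)})$ to the optimality inequality of (9). This bounds the $s$th term of (12) by
$$\begin{aligned}
&\langle\mathcal A(\delta_s-\delta_{s-1}),\lambda-\lambda^{(s)}\rangle+\langle a_s,\lambda^{(s)}-\lambda\rangle+\langle b_s,z-z^{(s)}\rangle\\
&\quad+\frac{\|\lambda-\lambda^{(s-1)}\|^2-\|\lambda-\lambda^{(s)}\|^2-\|\zeta_s\|^2}{2\nu}+\frac{\|z-z^{(s-1)}\|^2-\|z-z^{(s)}\|^2-\|\delta_s\|^2}{2\mu}.
\end{aligned}$$
The first inner products sum to
$$\langle\mathcal A\delta_L,\lambda-\lambda^{(L)}\rangle+\sum_s\langle\mathcal A\delta_{s-1},\zeta_s\rangle.$$
Since $\mu\nu=1/12$, each of these terms obeys $\langle\mathcal A\delta,\zeta\rangle\le\|\delta\|^2/(4\mu)+\|\zeta\|^2/(4\nu)$. Also,
$$\langle a_s,\zeta_s\rangle\le\nu\|a_s\|^2+\frac{\|\zeta_s\|^2}{4\nu},\qquad-\langle b_s,\delta_s\rangle\le\mu\|b_s\|^2+\frac{\|\delta_s\|^2}{4\mu}.$$
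After telescoping, the negative squares absorb all squares of $\delta_s$, $\zeta_s$ and $\lambda-\lambda^{(L)}$. Hence (12) is at most
$$\frac{\Lambda^2}{2\nu}+\frac{D^2}{2\mu}+\Lambda\Big\|\sum_sa_s\Big\|+\sum_s\Big[\nu\|a_s\|^2+\mu\|b_s\|^2+\langle a_s,\lambda^{(s-1)}\rangle+\langle b_s,z-z^{(s-1)}\rangle\Big].$$
The last two inner products have mean zero. The $a_s$ are martingale differences, so (11) gives $\mathbb E\|\sum_sa_s\|\le\sqrt{12}\,D$. With $\nu=\Lambda/(4D)$ and $\mu=D/(3\Lambda)$, the expectation is at most
$$\big(2+\tfrac32+\sqrt{12}+3+1\big)\Lambda D\le22\bar\alpha D.$$
Divide by $L$ and take the infimum over $z$. ∎

### C. Proof of Proposition 4

Consider one battery. We first prove a leaky version of the classical minimality property of two-sided reflection. Let $Y_t\in[0,\bar C]$ be any sequence. The clipped value $X_t$ lies between $\eta X_{t-1}+v_t$ and $Y_t$. Therefore
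$$\begin{aligned}|u_t-v_t|+|X_t-Y_t|&=|\eta X_{t-1}+v_t-Y_t|\\&\le|X_{t-1}-Y_{t-1}|+|Y_t-\eta Y_{t-1}-v_t|.\end{aligned}\tag{13}$$

Let $h_t$ be this battery's penalty in $F_t((\mathcal Az)_t)$. Fix a residue $\phi$ modulo $\ell$, and take the frames ending at slots $t\equiv\phi$ in $[t_0,t_1)$. They cover all slots from $t_0$ onward, except at most $\ell-1$ final ones.

In each frame, let $W$ equal the minimizing levels of (6) at the segment boundaries. Adjacent frames agree at their common boundary, where the level is $\ell c_t$. Between boundaries, put $W_t=\eta W_{t-1}+v_t$. The residual $\chi_t:=W_t-\eta W_{t-1}-v_t$ then vanishes except at segment ends, where it equals the corresponding expression inside the absolute value in (6). Thus the absolute residuals of the frame ending at $t$ sum to $\ell h_t$. Furthermore,
$$(d-1)v^{\min}\le W_t\le B+(d-1)v^{\max}.$$

Set $\psi:=B/(B+(d-1)\bar P)$ and $Y_t:=\psi\,(W_t-(d-1)v^{\min})\in[0,B]$. Then
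$$Y_t-\eta Y_{t-1}-v_t=\psi\chi_t-(1-\psi)v_t-\psi(1-\eta)(d-1)v^{\min}.$$
Both $1-\psi$ and $(1-\eta)(d-1)$ are at most $(d-1)/\kappa\le1/L$. The right side is therefore at most $|\chi_t|+2\bar P/L$ in absolute value.

Sum (13) over the covered slots from $t_0$ onward. The initial mismatch is at most $\bar C$. The uncovered slots contribute at most $(\ell-1)\bar P\le2\bar C$, by (5). Hence
$$\sum_{t=t_0}^{t_1-1}|u_t-v_t|\le3\bar C+\frac{2\bar P(t_1-t_0)}L+\ell\sum_{t_0\le t<t_1,\ t\equiv\phi}h_t.$$
Averaging over the $\ell$ residues turns the last term into $\sum_{t=t_0}^{t_1-1}h_t$. Finally, sum over the batteries and use $f_t(u_t-e_t)\le f_t(v_t-e_t)+\bar\alpha\|u_t-v_t\|_1$. ∎

### D. Proof of Theorem 1-iii)

We use the standard two-point method [16, Ch. 2]. Take $M=1$, $K=I$, the identity channel matrix, $\gamma_k=\sigma_k^2=P_c=1$ and $P_g^{\max}=2$. Every BS then consumes 2 per slot. Let $\eta=1$, $C_i(0)=C^{\min}=0$ and $C^{\max}=T$, with charging limits $\pm1$. Harvests and selling prices are zero, and $\alpha_t^{\rm rt}=4$. These choices give the stated $\bar\alpha$, $D$ and $q$.

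Put $\delta:=1/(10\sqrt N)$. Under law $\pm$, the price $p_n:=\alpha_n^{\rm lt}$ equals $1,2,3$ with probabilities $\frac13\mp\delta,\ \frac13,\ \frac13\pm\delta$. Its mean is $\bar p=2\pm2\delta$.

Let $Y_n\in[0,T]$ be the level of one battery at the end of interval $n$, with $Y_{-1}=0$. Its BS pays at least $p_n(2T+Y_n-Y_{n-1})$ in that interval. Since $Y_{n-1}$ is independent of $p_n$, its expected total cost is at least
$$2TN\bar p+\sum_{n<N}\mathbb E[(p_n-\bar p)Y_n].$$
The rule $Y_n=T\,\mathbf 1\{p_n<\bar p\}$ is admissible, with all energy bought ahead of time. Hence $\Phi^{opt}/I\le2\bar p-\mathbb E[\bar p-p_n]^+$. The total excess of the BS over $NT\Phi^{opt}/I$ is thus at least
$$\sum_{n<N}\mathbb E\big[(p_n-\bar p)Y_n+T[\bar p-p_n]^+\big].$$
Each integrand is nonnegative. On $\{p_n=2\}$, it equals $2\delta(T-Y_n)$ under law $+$ and $2\delta Y_n$ under law $-$.

The relative entropy between the two price laws is $2\delta\ln\frac{1+3\delta}{1-3\delta}\le18\delta^2$. By Pinsker's inequality, the two laws of $(p_0,\dots,p_{n-1})$ are within total variation $\sqrt{9N\delta^2}=0.3$. Given $p_n=2$, the level $Y_n$ is the same randomized function of these prices under both laws. The two expected excesses in interval $n$ therefore sum to at least $0.7\cdot2\delta T/3$.

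Summing over intervals and BSs shows that one of the laws has $\bar\Phi_N-\Phi^{opt}\ge0.7I\delta/3\ge I/(50\sqrt N)$. ∎

## References

[1] X. Wang, X. Chen, T. Chen, L. Huang, and G. B. Giannakis, "Two-scale stochastic control for integrated multipoint communication systems with renewables," *IEEE Trans. Smart Grid*; arXiv:1602.08805.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789.

[4] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945.

[5] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262.

[6] N. Halman and G. Nannicini, "Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states," arXiv:1811.11680.

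[7] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713.

[8] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," arXiv:1707.03324.

[9] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

[10] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[11] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[12] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty," *Math. Oper. Res.*, vol. 16, 1991.

[13] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

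[14] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.*, vol. 24, 2014.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
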